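# Tuning the Reduction of Exploration: Sharp Worst-Case Limits for QCARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast should a learner reduce exploration once the horizon and the number of alternatives are taken into account? In the QCARE bandit model of Ding, Feng, and Rong, an arm pulled $k$ times receives a Gaussian shock of size $\sigma(k+1)^{-\alpha}$. With the parameters fixed, their analysis singles out the Thompson Sampling rate $\alpha=1/2$ and gives nearly linear regret at every larger rate. We determine how far tuning either parameter can lower worst-case regret, for $N\ge2$ arms with i.i.d. rewards in $[0,1]$ and any horizon $T\ge2N$. For each fixed $\alpha$, we prove a lower bound valid for all $\sigma$ and match it up to a factor depending only on $\alpha$. A tuned scale attains the minimax order $\sqrt{NT}$ for all $N$ and $T$ if and only if $1/2<\alpha<1$. For $\sigma=1$, we find the regret of the best rate up to universal constants. When $N$ and $T/N$ both diverge, it has minimax order exactly when $T/N$ lies between a constant multiple of $\log N$ and a power of $\log N$.

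## 1. Introduction

A customer who tries unfamiliar products must decide how quickly to stop experimenting. Ding, Feng, and Rong (2022), henceforth DFR, describe this decision by *Quantal Choice with Adaptive Reduction of Exploration* (QCARE). Each arm's score is its historical performance plus a Gaussian shock. The shock has a *scale* $\sigma$ and shrinks with experience at a *rate* $\alpha$. Their main model sets $\sigma=1$.

DFR fix the parameters and the number of arms and let the horizon grow. Worst-case regret is then about $T^{1-\alpha}$ for $\alpha\le1/2$ and $T^{1-o(1)}$ for $\alpha>1/2$. Their appendix extends the lower bounds to every fixed scale. Yet their finite-horizon simulations favor rates above $1/2$, which suggests that much depends on holding the parameters fixed. We therefore ask:

- *For a given rate, what is the smallest worst-case regret that any scale can deliver?*
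- *In the unit-scale model, which rate is best for given $N$ and $T$, and how close is it to the best bandit policy?*

### 1.1. Roadmap and Summary of Contributions

**Roadmap.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 answers both questions and explains the general bounds behind the answers. The appendices contain the proofs.

**Technical contributions.** Table 1 answers the first question. The jump at $\alpha=1/2$ disappears, and every rate strictly between $1/2$ and $1$ becomes minimax optimal. The Thompson Sampling rate does not, whatever its scale.

**Table 1. Order of Worst-Case Regret, with $L=T/N$**

| Rate | Unit scale, fixed $N$ (DFR) | Best scale, all $N\ge2$ and $T\ge2N$ (Theorem 1) |
|---|---|---|
| $0<\alpha<1/2$ | $T^{1-\alpha}$, up to $\sqrt{\log T}$ | $T\left(\frac{\log L}{L}\right)^{\alpha}\sqrt{\frac{\log N}{\log T}}$ |
| $\alpha=1/2$ | $\sqrt T$ | $\sqrt{NT\log\min\{N,L\}}$ |
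| $1/2<\alpha<1$ | $T^{1-o(1)}$ | $\sqrt{NT}$ |
| $\alpha=1$ | $T^{1-o(1)}$ | $\sqrt{NT}\left(\frac{\log T}{\log(N\log T)}\right)^{1/4}$ |
| $\alpha>1$ | $T^{1-o(1)}$ | $T L^{-\alpha/(3\alpha-1)}$ |

Theorem 3 answers the second question. Both answers follow from upper and lower bounds for arbitrary nonincreasing shock sizes (Theorem 4). These bounds also close the $\sqrt{\log T}$ gap in the first row (Corollary 2).

**Modeling contributions.** For $1/2<\alpha<1$, a scale that grows with the current period gives $O(\sqrt{NT})$ regret without knowledge of the horizon (Theorem 2). Every arm still receives an independent, mean-zero, unclipped Gaussian shock in every period.

## 2. Literature Review

**Worst-case regret of randomized scores.** Agrawal and Goyal (2017) show that Gaussian Thompson Sampling has worst-case regret of order $\sqrt{NT\log N}$. Kim and Tewari (2019) obtain analogous bounds for other fixed shock distributions, and Han (2026) describes pull counts on fixed instances. All three papers use the rate $1/2$. Chapelle and Li (2011) study rescaled posteriors numerically. To our knowledge, sharp lower bounds that hold over all scales, or over all rates, have not appeared before.

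**Minimax-optimal and horizon-tuned policies.** The order $\sqrt{NT}$ is attained by MOSS (Audibert and Bubeck 2009). Variants of Thompson Sampling attain it by clipping the sample (Jin et al. 2021) or by perturbing each arm only with probability $1/N$ (Jin et al. 2022, 2023).

Exploration terms that grow with the horizon and shrink faster than $k^{-1/2}$ also have precedents. Simchi-Levi et al. (2022) use a bonus proportional to $1/k$ to control regret tails. Zhu and Simchi-Levi (2025) inflate the Thompson variance by a time- and arm-dependent factor, and theirs is the closest policy to that of Theorem 2. Zhou et al. (2026) calibrate regularized greedy rules to the horizon. Our contribution is the exact order at every rate, including all logarithmic factors.

**Proof techniques.** The waiting-time argument in Appendix A.1 and the deterministic instance in Appendix A.2 come from Agrawal and Goyal (2017). Measuring the optimal arm's largest deficit follows the analysis of MOSS in Lattimore and Szepesvári (2020, Chapter 9). Lock-in after a run of bad luck drives the lower bounds of DFR and of Fan and Glynn (2021). Appendix A.3 gives a version whose constants do not depend on the number of arms or the shock sizes.

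## 3. The Multi-Armed Bandit Problem and the Model

**Formulation.** There are $N\ge2$ arms and $T\ge2N$ periods, and $L=T/N$. Arm $i$ has i.i.d. rewards in $[0,1]$ with mean $\mu_i$, independently of the other arms. Its gap is $\Delta_i=\max_j\mu_j-\mu_i$. A policy that pulls $a(t)$ in period $t$ has regret $\mathbb E\sum_{t\le T}\Delta_{a(t)}$.

**Model definition.** Let $k_i(t)$ count the pulls of arm $i$ before period $t$, and call $k_i(t)+1$ its *age*. As in DFR, $\hat\mu_i(t)$ is the arm's total observed reward divided by its age. A *schedule* is a nonincreasing function $w:[1,\infty)\to(0,\infty)$. The associated policy pulls the arm with the largest score

$$
\theta_i(t)=\hat\mu_i(t)+w\big(k_i(t)+1\big)\,\epsilon_{it},
$$

where the $\epsilon_{it}$ are independent standard normal variables.

Write $\mathcal R_w$ for the supremum of this policy's regret over all instances, and $\mathcal R_{\alpha,\sigma}$ when $w(m)=\sigma m^{-\alpha}$. The notation $f\asymp g$ means that $f/g$ lies between positive constants. Constants $c,C$ may change from line to line and are universal unless stated otherwise.

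**Benchmarks.** We use two published results for $T\ge N\ge2$.

- Every policy has regret at least $c\sqrt{NT}$ on some Bernoulli instance (Auer et al. 2002; Bubeck and Cesa-Bianchi 2012, Section 3.3).
- Gaussian Thompson Sampling satisfies $\mathcal R_{1/2,1}\le C\sqrt{NT\log N}$ (Agrawal and Goyal 2017).

## 4. Theoretical Characterizations of Tuned QCARE

### 4.1. Tuning the Scale

**Theorem 1 (Best scale).** *Fix $\alpha>0$. For all $N\ge2$ and $T\ge2N$, the quantity $\inf_{\sigma>0}\mathcal R_{\alpha,\sigma}$ equals the entry in the last column of Table 1, up to factors depending only on $\alpha$. For $1/2<\alpha<1$, this order is attained by $\sigma=L^{\alpha-1/2}/\sqrt{\log N}$.*

Dividing each entry by $\sqrt{NT}$ gives the following characterization.

**Corollary 1.** *The ratio $\inf_\sigma\mathcal R_{\alpha,\sigma}/\sqrt{NT}$ is bounded over all $N\ge2$ and $T\ge2N$ if and only if $1/2<\alpha<1$.*

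For fixed $N$, the best exponent of $T$ is $1-\alpha$ below $1/2$, equals $1/2$ on $[1/2,1]$, and is $(2\alpha-1)/(3\alpha-1)$ above $1$. Rescaling thus leaves the exponent of a slow rate unchanged, but it brings the exponent of every fast rate below $2/3$.

The optimal rates do not require the horizon to be known.

**Theorem 2 (Unknown horizon).** *Fix $1/2<\alpha<1$ and $N\ge2$. The policy with scores*

$$
\theta_i(t)=\hat\mu_i(t)+\frac{(t/N)^{\alpha-1/2}}{\sqrt{\log N}}\cdot\frac{\epsilon_{it}}{(k_i(t)+1)^\alpha}
$$

*has regret at most $C_\alpha\sqrt{NT}$ on every instance, for every $T\ge N$.*

### 4.2. Tuning the Rate

We now return to DFR's unit scale.

**Theorem 3 (Best rate).** *Let $N\ge2$ and $T\ge2N$. The orders below hold with universal constants.*

*(i) Suppose $L\le\log N$, and let $\alpha_0\ge1$ solve*

$$
\frac1{2\alpha_0}+\frac1{4\alpha_0-2}=\frac{\log L}{\log\log N}.
$$

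*Then $\inf_{\alpha>0}\mathcal R_{\alpha,1}\asymp\mathcal R_{\alpha_0,1}\asymp TL^{-\alpha_0/(3\alpha_0-1)}$.*

*(ii) Suppose $L\ge\log N$, and let $h=1+\log\max\{1,\log N/\log L\}$. Then*

$$
\inf_{\alpha>0}\mathcal R_{\alpha,1}\asymp\sqrt{\frac{NT\log\min\{N,L\}}{h}}.
$$

*Moreover, for each $K\ge1$ there is $B_K$ such that, if also $L\ge B_K$, every rate whose worst-case regret is within a factor $K$ of the infimum satisfies*

$$
\left|\alpha-\frac12-\frac{h-1+\log h}{2\log L}\right|\le\frac{B_K}{\log L}.
$$

*(iii) Along any sequence with $N,L\to\infty$, the infimum is $O(\sqrt{NT})$ if and only if $L=\Omega(\log N)$ and $L\le(\log N)^{O(1)}$.*

When $T\ge N^2$, tuning the rate improves on Thompson Sampling by at most a constant factor. With more arms the gain is unbounded. If $L\asymp(\log N)^\gamma$ for a fixed $\gamma>1$ and $N\to\infty$, the best rate tends to $1/2+1/(2\gamma)$ and saves a factor of order $\sqrt{\log N}$.

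Our bounds also sharpen the worst-case part of DFR's Theorem 2.

**Corollary 2.** *Fix $0<\alpha<1/2$. For all $N\ge2$ and $T\ge2N$, with constants depending only on $\alpha$,*

$$
\mathcal R_{\alpha,1}\asymp\min\left\{T,\;N^\alpha T^{1-\alpha}\sqrt{\log N}\right\}.
$$

### 4.3. Key Proof Steps and Intuition

For a schedule $w$ and real $m\in[1,T]$, define

$$
b(m)=w(m)\sqrt{\log(T/m)},\qquad q(m)=m\,b(m)^2.
$$

Roughly, $b(m)$ is the largest disadvantage that an arm of age $m$ can overcome often enough to double its age within the horizon. The quantity $q(m)$ is the square of that disadvantage, measured in standard errors. The per-period costs of over- and under-exploration are

$$
\mathrm{Ov}=\sup_{1\le m\le L}\frac mL\min\{1,b(m)\},\qquad
\mathrm{Un}=\sum_m m^{-1/2}e^{-q(m)/16}.
$$

The sum runs over those $m\in\{L,L/2,L/4,\dots\}$ with $m\ge1$ and $b(m)<2$.

**Theorem 4 (General schedules).** *There are universal constants $c,C,m_0>0$ such that, for every schedule, every $N\ge2$, and every $T\ge2N$:*

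*(i) $\mathcal R_w\le CT\,(L^{-1/2}+\mathrm{Ov}+\mathrm{Un})$.*

*(ii) $\mathcal R_w\ge cT\,(L^{-1/2}+\mathrm{Ov})$.*

*(iii) $\mathcal R_w\ge cT\,m^{-1/2}e^{-Cq(m)}$ whenever $m_0\le m\le T$ and $b(m)\le1/100$.*

Ignoring constants and very small ages, the theorem says that minimax regret requires

$$
\log(L/m)\;\lesssim\;q(m)\;\lesssim\;L/m\qquad(m\le L).
$$

The left inequality prevents lock-in, and the right one limits wasted pulls. Under QCARE, $q(m)$ is proportional to $(L/m)^{2\alpha-1}$, apart from a logarithm. It fits between the two bounds when $0<2\alpha-1<1$, and logarithmic factors exclude both endpoints.

## 5. Conclusion

The ranking of reduction rates depends on how the shock scale is chosen. Fixed parameters favor $\alpha=1/2$, whereas a tuned scale makes exactly the rates in $(1/2,1)$ minimax optimal. This supports DFR's concern about subjects with estimated rates below $1/2$, because no scale repairs the regret exponent of such a rate.

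Our results concern worst-case regret, while DFR's experimental benchmark is the best rate on a given instance. We claim no instance-dependent guarantee for the tuned policies, and we have not optimized the constants for laboratory horizons.

## Appendix A. Proof of Theorem 4

Let $X_{i,s}$ be the reward from the $s$th pull of arm $i$. The table of all these rewards is independent of the shocks. At age $j$, the estimate of arm $i$ is $\hat\mu_{i,j}=j^{-1}\sum_{s<j}X_{i,s}$. The standard normal tail satisfies

$$
ce^{-x^2}\le\bar\Phi(x)\le e^{-x^2/2}\qquad(x\ge0). \tag{1}
$$

We use the maximal inequality of Hoeffding (1963): for at most $n$ independent variables in $[0,1]$, the largest centered partial sum is at least $x\ge0$ with probability at most $e^{-2x^2/n}$. In particular,

$$
\Pr(|\hat\mu_{i,j}-\mu_i|\ge y)\le Ce^{-2jy^2}\qquad(0<y\le1). \tag{2}
$$

Indeed, such a deviation requires a centered sum of absolute value at least $jy-1$, and $(jy-1)_+^2\ge j^2y^2-2j$.

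**Lemma 1.** *For every arm $i$, real $M\ge1$, and $\beta\ge0$,*

$$
\mathbb E\max_{M/2<j\le M}\big(\mu_i-\hat\mu_{i,j}-\beta/2\big)_+\le CM^{-1/2}e^{-M\beta^2/16}.
$$

**Proof.** Let $W=M^{-1/2}\max_{0\le k\le M}\sum_{s\le k}(\mu_i-X_{i,s})$ and $z=\beta\sqrt M/4$. The maximum in the lemma is at most $2M^{-1/2}(1+W-z)_+$. For $x\ge0$, Hoeffding's inequality gives $\Pr(1+W>x)\le e^{-2(x-1)_+^2}\le e^{2-x^2}$. Integrating over $x\ge z$ proves the claim. ∎

### A.1. The Upper Bound

We prove a slightly stronger statement, which Theorem 2 needs. Suppose that the shocks in period $t$ are multiplied by a deterministic $\lambda_t>0$, and that $\lambda_t\in[1,2]$ on a fixed set of periods $I\subseteq\{1,\dots,T\}$. We show that the regret incurred in $I$ satisfies the bound in (i). All counts below refer to periods in $I$. Let arm 1 be optimal.

**Step 1: The deficit of the optimal arm.** Define

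$$
D=\max_{1\le j\le T}\big(\mu_1-\hat\mu_{1,j}-b(j)/2\big)_+ .
$$

Cover the ages by blocks $(M/2,M]$, where $M\ge1$ and $M/L$ is an integer power of two. The function $b$ is nonincreasing. A block with $M\le L$ therefore contributes nothing if $b(M)\ge2$, and otherwise Lemma 1 applies with $\beta=b(M)$. For $M>L$, use $\beta=0$. Summing gives $\mathbb ED\le C(\mathrm{Un}+L^{-1/2})$.

**Step 2: Large shocks.** Put $\tau=L^{-1/2}+\mathrm{Ov}$. For $4\tau\le y\le1$, let $n_y=4\tau L/y$, which lies in $[1,L]$. The definition of $\mathrm{Ov}$ gives $\min\{1,b(n_y)\}\le y/4$, so $b(n_y)\le y/4$. Hence

$$
\bar\Phi\Big(\frac{y}{2w(j)}\Big)\le\bar\Phi\Big(2\sqrt{\log(T/n_y)}\Big)\le\frac{n_y}{T}\qquad(j\ge n_y). \tag{3}
$$

For each suboptimal arm, let $y_i$ be the integer power of two with $4y_i\le\Delta_i<8y_i$. Pulls of arms with $y_i<\max\{4\tau,D\}$ cost at most $8T(4\tau+\mathbb ED)$ in expectation. In every other suboptimal pull, of arm $i$ say, either $\theta_i(t)>\mu_i+2y_i$ or all scores are at most $\mu_1-2y_i$.

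**Step 3: High scores of suboptimal arms.** Fix an arm $i$ with $y=y_i\ge4\tau$. If it is pulled at age $j$ with score above $\mu_i+2y$, then one of the following holds:

- $\hat\mu_{i,j}>\mu_i+y$;
- $j<n_y$;
- $j\ge n_y$ and the shock term exceeds $y$.

An arm is pulled at most once at each age. By (2) and (3), the expected number of these pulls is at most $C/y^2+2n_y$. They cost at most $C/y+64\tau L\le C\tau L$, since $1/y\le\sqrt L\le\tau L$. The total over all arms is at most $C\tau T$.

**Step 4: Periods in which all scores are low.** Fix a value $y\ge4\tau$ taken by some $y_i$. Call a period *low* if all scores are at most $x=\mu_1-2y$. Condition on a reward table with $D\le y$.

Let $p_{j,t}$ be the probability that arm 1, if it has age $j$, scores above $x$ in period $t$. Put $p_j=\min_{t\in I}p_{j,t}$. Let $G_t$ be the event that arm 1 has age $j$ in period $t$ and all other scores are at most $x$. This event is independent of $\epsilon_{1t}$.

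The events $G_t\cap\{\theta_1(t)>x\}$ are disjoint, because on each of them arm 1 is pulled at age $j$. Thus $\sum_{t\in I}\Pr(G_t)p_{j,t}\le1$. The expected number of low periods at age $j$ is therefore

$$
\sum_{t\in I}\Pr(G_t)(1-p_{j,t})\le\frac{1-p_j}{p_j}.
$$

Since $D\le y$, we have $x-\hat\mu_{1,j}\le b(j)/2$, and (1) gives $p_j\ge c(j/T)^{1/4}$. If $\hat\mu_{1,j}\ge\mu_1-y$, we also have $p_j\ge1/2$ and $1-p_j\le\bar\Phi(y/(2w(j)))$.

Now average over the table and use (2) and (3). The expected number of low periods on $\{D\le y\}$ is at most

$$
\sum_{j\le T}\left[2\bar\Phi\Big(\frac y{2w(j)}\Big)+C(T/j)^{1/4}e^{-2jy^2}\right]\le4n_y+CT^{1/4}y^{-3/2}.
$$

Pulls of arms with $y_i=y$ in these periods cost at most $128\tau L+CT^{1/4}y^{-1/2}$. There are at most $N$ values of $y$, and they are distinct powers of two above $T^{-1/2}$. Their total cost is at most $128\tau T+C\sqrt T\le C\tau T$. Together with Steps 1–3, this proves (i). ∎

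### A.2. The Cost of Over-Exploration

The term $TL^{-1/2}=\sqrt{NT}$ in (ii) is the minimax lower bound from Section 3. For the other term, fix $m\in[1,L]$. Let arm 1 always pay $\Delta=\min\{1,b(m)\}$, and let all other arms pay zero. Let $Z$ be the total number of suboptimal pulls. It suffices to show that $\mathbb EZ\ge cNm$.

This is immediate if $\Pr(Z\ge Nm/8)\ge1/2$, so suppose otherwise. An arm of age greater than $m$ has at least $m/2$ pulls. Each period therefore begins, with probability at least $1/2$, with at least $(N-1)/2$ suboptimal arms of age at most $m$.

Given such a history, each of these arms independently scores above $\Delta$ with probability at least $\bar\Phi(\sqrt{\log(T/m)})\ge cm/T$. As $Nm\le T$, at least one does so with probability at least $cNm/T$. Independently, arm 1 scores at most $\Delta$ with probability at least $1/2$. Summing over periods proves (ii). ∎

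### A.3. The Cost of Under-Exploration

If $m>T/12$, part (iii) follows from (ii). Otherwise, round $m$ up, which changes only the constants. We may thus assume that $m$ is an integer with $m\le T/6$. Write $b=b(m)$.

Let arm 1 be Bernoulli with mean $\mu_1=1/2+\Delta$, where $\Delta=1/(20\sqrt m)$. Let all other arms be Bernoulli with mean $1/2$.

**Step 1: Four events of constant probability.**

- Let $E_1$ be the event that arm 1 does not reach $m$ pulls while arm 2 has fewer than $m$. Among the rewards of arm 1, it depends only on the first $m$. If $\Delta$ were zero, symmetry would give $\Pr(E_1)\ge1/2$. Changing the mean of those $m$ rewards gives relative entropy at most $4m\Delta^2=0.01$. Pinsker's inequality then yields $\Pr(E_1)\ge0.4$.

- Let $E_2$ be the event that $\hat\mu_{2,j}\ge1/2-A/\sqrt m$ for all $j>m$. Sum Lemma 1 over $M=2m,4m,\dots$ with $\beta=0$ and apply Markov's inequality. This gives $\Pr(E_2)\ge0.9$ for a universal constant $A$.

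- Let $E_3$ be the event that
$$
\sum_{s\le m}(X_{1,s}-\mu_1)+\max_{0\le k\le m}\sum_{s=2m+1}^{2m+k}(X_{1,s}-\mu_1)\le2\sqrt m.
$$
Hoeffding's maximal inequality gives $\Pr(E_3)\ge1-e^{-4}\ge0.9$.

- Call period $t$ *exceptional* if $\max\{\epsilon_{1t},-\epsilon_{2t}\}>3\sqrt{\log(T/m)}$. Let $E_4$ be the event that fewer than $m$ periods are exceptional. Their expected number is at most $2T(m/T)^{9/2}\le m/10$, so $\Pr(E_4)\ge0.9$.

The intersection $E$ of these events has probability at least $0.1$. It is independent of $X_{1,m+1},\dots,X_{1,2m}$.

**Step 2: A misleading block of rewards.** Put $g=(A+2)/\sqrt m+6b$. Since $b\le1/100$, a large enough $m_0$ ensures $g\le1/8$. Define

$$
F=\Big\{\sum_{s=m+1}^{2m}(X_{1,s}-\mu_1)\le-3mg\Big\}.
$$

If these $m$ rewards had mean $\mu_1-4g$, Chebyshev's inequality would give $F$ probability at least $1/2$. The relative entropy of that law with respect to the true one is at most $16mg^2/(\mu_1(1-\mu_1))\le65mg^2$. The data-processing inequality gives

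$$
\tfrac12\log\frac1{\Pr(F)}-\log2\le65mg^2 .
$$

Since $mg^2\le2(A+2)^2+72q(m)$, we obtain $\Pr(E\cap F)\ge ce^{-Cq(m)}$.

**Step 3: Lock-in.** On $E\cap F$, consider a period in which arm 1 has between $2m$ and $3m$ pulls. By $E_3$ and $F$,

$$
\hat\mu_1(t)\le\mu_1+\frac1{\sqrt m}-g<\frac12-\frac A{\sqrt m}-6b.
$$

By $E_1$, arm 2 has at least $m$ pulls, so $E_2$ gives $\hat\mu_2(t)\ge1/2-A/\sqrt m$. Unless the period is exceptional, the shock raises arm 1's score by at most $3b$ and lowers arm 2's by at most $3b$. Arm 1 is then not pulled.

By $E_4$, arm 1 ends with fewer than $3m\le T/2$ pulls. The regret is at least $(\Delta T/2)\Pr(E\cap F)$, which proves (iii). ∎

## Appendix B. Proofs of the Results for QCARE

Write $\Lambda=\log N$, $\ell=\log L$, and $u=\log(L/m)$. For $w(m)=\sigma m^{-\alpha}$ and $1\le m\le L$,

$$
q(m)=\sigma^2m^{1-2\alpha}(\Lambda+u),\qquad
\frac mL\,b(m)=b(L)\,e^{-(1-\alpha)u}\sqrt{1+u/\Lambda}. \tag{4}
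$$

We use three observations.

**(a)** Always $\mathrm{Ov}\ge\min\{1,b(L)\}$.

**(b)** By (4), $\mathrm{Ov}\le C_\alpha b(L)$ if $\alpha<1$. Also $\mathrm{Ov}\le\sqrt2\,b(L)$ if $\alpha\le1$ and $L\le N$.

**(c)** Let $a\ge0$ and $m_*\ge1$. Suppose $q(m)\ge16\log(m_*/m)-a$ whenever $1\le m\le\min\{m_*,L\}$ and $b(m)<2$. Then $\mathrm{Un}\le Ce^{a/16}m_*^{-1/2}$. To see this, bound the terms with $m\le m_*$ by $e^{a/16}\sqrt m/m_*$ and the others by $m^{-1/2}$, and sum the two geometric series.

The next lemma handles rates $\alpha\ge1$ in both tuning problems.

**Lemma 2.** *There is a universal $r_0>0$ with the following property. Let $w(m)=\sigma m^{-\alpha}$ with $\alpha\ge1$. Let $\frac12L^{-1/2}\le r\le r_0$, and put $n=rL$ and $m_*=r^{-2}$. Suppose that $m_*\le T$ and, for some $\kappa>0$,*

$$
\tfrac12\le b(n)\le2,\qquad\kappa\le q(m_*)\le2 .
$$

*Then $\mathcal R_w\le C_\kappa Tr$. Moreover, $\mathcal R_{w'}\ge cTr$ for every schedule $w'$ with $w'\ge w$ everywhere or $w'\le w$ everywhere.*

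**Proof.** For small $r_0$ we have $1\le n\le L$ and $m_*\ge m_0$. Since $mb(m)$ is nonincreasing, $\mathrm{Ov}\le2r$ and $q(m)\ge\kappa m_*/m$ for $m\le m_*$. Observation (c) and Theorem 4(i) give the upper bound.

If $w'\ge w$, then $w'$ has $\mathrm{Ov}\ge r/2$, and Theorem 4(ii) applies. If $w'\le w$, then $w'$ has $q(m_*)\le2$ and $b(m_*)\le\sqrt2\,r_0\le1/100$, and Theorem 4(iii) applies. ∎

### B.1. Proof of Theorem 1

Constants here may depend on $\alpha$. Let $r$ be the entry in the last column of Table 1 divided by $T$. If $L$ is bounded, then $r\asymp1$, and every schedule has regret of order $T$ by Theorem 4(ii). We therefore assume that $L$ is large. Note that $\log T/\Lambda\le3\ell$.

**Case 1: $\alpha<1/2$.** Take $n=16\ell$ and $\sigma=3n^\alpha/\sqrt{\log T}$. For $m\le\sqrt T$, we have $b(m)\ge2(n/m)^\alpha$. Hence $b(m)<2$ implies $m>n$ and $q(m)\ge n\ge16u$. For $\sqrt T<m\le L$, equation (4) gives $q(m)\ge cT^{1/2-\alpha}/\log T\ge16u$.

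Thus (c) applies with $m_*=L$. Also $b(L)\asymp r$ and $r\ge cL^{-1/2}$. Observation (b) and Theorem 4(i) give the upper bound.

For the lower bound, fix a small $\beta\in(0,1/100]$. If $\sigma\ge\beta\ell^\alpha/\sqrt{\log T}$, then $b(L)\ge\beta r$, and (a) and Theorem 4(ii) suffice. Otherwise $b(\ell)\le\beta$. Theorem 4(iii) at $m=\ell$ then gives regret at least $cT\ell^{-1/2}L^{-C\beta^2}$. This is at least $cTr$ once $C\beta^2\le\alpha/2$.

**Case 2: $\alpha=1/2$.** Put $\rho^2=\min\{\ell,\Lambda\}$, so that $r=\rho/\sqrt L$. With $\sigma^2=16\rho^2/\Lambda$, we have $q(m)=16\rho^2(1+u/\Lambda)\ge16u$ and $b(L)=4r$. The upper bound follows as before.

For the lower bound, fix a small $\beta>0$. If $\sigma^2\Lambda\ge\beta\rho^2$, then $b(L)\ge\sqrt\beta\,r$, and (a) applies. Otherwise choose $m$ with $u=\rho^2/2$. Then $m\ge\sqrt L$ and $q(m)\le2\beta\rho^2$, so the conditions of Theorem 4(iii) hold. For small $\beta$, the regret is at least

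$$
cTL^{-1/2}e^{\rho^2/4-2C\beta\rho^2}\ge cTr .
$$

**Case 3: $1/2<\alpha<1$.** With $\sigma=L^{\alpha-1/2}/\sqrt\Lambda$, we have $b(L)=L^{-1/2}$ and $q(m)\ge e^{(2\alpha-1)u}\ge16u-C$. Observations (b) and (c) give the upper bound. Theorem 4(ii) gives the lower bound.

**Case 4: $\alpha\ge1$.** For large $L$, we have $\frac12L^{-1/2}\le r\le L^{-1/4}$. Put $n=rL$, $m_*=r^{-2}$, and $\sigma=n^\alpha/\sqrt{\log T}$. Since $1\le n\le T^{3/4}$, we have $1/2\le b(n)\le1$. Moreover,

$$
q(m_*)=L^{2\alpha}r^{6\alpha-2}\,\frac{\log(Tr^2)}{\log T}.
$$

If $\alpha>1$, then $L^{2\alpha}r^{6\alpha-2}=1$ and $Tr^2=NL^\kappa$, where $\kappa=(\alpha-1)/(3\alpha-1)$. Hence $\kappa\le q(m_*)\le1$.

If $\alpha=1$, put $Y=N\log T>e$. Then $q(m_*)=\log(Tr^2)/\log Y$. The quantity $(Tr^2)^2=NY/\log Y$ lies in $[\sqrt Y,Y^2]$, so $1/4\le q(m_*)\le1$.

In both cases $Tr^2>1$, so $m_*\le T$. Any other scale gives a schedule lying entirely above or below this one. Lemma 2 completes the proof. ∎

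### B.2. Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** For $j\ge1$, let $T_j=2^jN$. Apply Appendix A.1 with horizon $T_j$, the periods $I=(T_{j-1},T_j]$, where $T_0=N$, and the schedule

$$
w(m)=\frac{2^{(j-1)(\alpha-1/2)}}{\sqrt\Lambda}\,m^{-\alpha}.
$$

The multipliers $\lambda_t$ lie in $[1,\sqrt2]$ on $I$. With $L=2^j$, we have $b(L)\le L^{-1/2}$ and $q(m)\ge\frac12e^{(2\alpha-1)u}$. By (b) and (c), the regret in $I$ is at most $C_\alpha\sqrt{NT_j}$. Sum over the blocks that meet $\{1,\dots,T\}$, and add at most $N$ for the first $N$ periods. ∎

**Proof of Corollary 2.** Here $b(L)=\sqrt\Lambda\,L^{-\alpha}\ge cL^{-1/2}$. Let $m_1=16^{1/(1-2\alpha)}$. If $m\ge m_1$, then $q(m)\ge16u$. If $m<m_1$ and $b(m)<2$, then $u\le4m_1$. Thus (c) applies with $m_*=L$ and $a=64m_1$. Observations (a) and (b), Theorem 4, and the trivial bound $\mathcal R_{\alpha,1}\le T$ give the result. ∎

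### B.3. Proof of Theorem 3

If $L$ is bounded, the claimed orders are comparable to $T$, as is the regret of every schedule. (In part (ii), $N$ is then bounded too.) We again assume that $L$ is large.

**Part (i).** Let $r=L^{-\alpha_0/(3\alpha_0-1)}$, which lies in $[L^{-1/2},L^{-1/3}]$. The equation defining $\alpha_0$ gives

$$
n=rL=\Lambda^{1/(2\alpha_0)},\qquad m_*=r^{-2}=\Lambda^{1/(2\alpha_0-1)}.
$$

Both numbers lie in $[1,L]$, where $\Lambda\le\log(T/m)\le2\Lambda$. At rate $\alpha_0$, therefore, $1\le b(n)\le\sqrt2$ and $1\le q(m_*)\le2$. Every other rate gives a schedule lying entirely above or below $m^{-\alpha_0}$. Lemma 2 with $\kappa=1$ proves (i).

**Part (ii).** Define

$$
\rho^2=\frac{\min\{\ell,\Lambda\}}h,\qquad r=\frac\rho{\sqrt L},\qquad s_0=\log\frac\Lambda{\rho^2}=h-1+\log h.
$$

Since $\Lambda\le L$ and $L$ is large, $h\le\ell$. It follows that $\rho^2\ge\log2$ and $0\le s_0\le\min\{2h,\ell\}$. For the last bound, note that $h>1$ implies $\rho^2\ge1$ and hence $s_0\le\log\Lambda\le\ell$.

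Writing $\alpha=1/2+s/(2\ell)$, we have

$$
b(L)=re^{(s_0-s)/2},\qquad q(m)=e^{-s(1-u/\ell)}(\Lambda+u). \tag{5}
$$

*Upper bound.* If $h<8$, then $\rho^2\ge e^{-16}\Lambda$, and the bound of Agrawal and Goyal for $\alpha=1/2$ suffices.

If $h\ge8$, then $L\le N$ and $\rho^2=\ell/h$. Take $s=s_0-3\ge h/2$, so that $1/2<\alpha\le1$. Using $e^x\ge ex$ in (5),

$$
q(m)\ge e^3\rho^2e^{su/\ell}\ge e^4\,\frac sh\,u\ge16u.
$$

Also $b(L)=e^{3/2}r$. Observations (b) and (c) and Theorem 4(i) give regret at most $CTr$.

*Lower bound.* By (a) and (5), every rate satisfies

$$
\mathcal R_{\alpha,1}\ge cT\min\{1,\,re^{(s_0-s)/2}\}. \tag{6}
$$

Next fix $v\ge0$ and suppose that $s\ge s_0+B$, where $B>0$. Choose $m$ with $u=\rho^2/2+v$. For $L$ large in terms of $v$, we have $u\le2\ell/3$. Also $s_0u/\ell\le1+v$ and $1+u/\Lambda\le2+2v$. Equation (5) then gives

$$
q(m)\le(2+2v)\,e^{1+v-B/3}\rho^2.
$$

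Choose $B=B(v)$ so that the exponent $Cq(m)$ in Theorem 4(iii) is at most $\rho^2/8$. The conditions of that part hold because $m\ge L^{1/3}$ and $\rho^2\le\ell$. Hence

$$
\mathcal R_{\alpha,1}\ge cTL^{-1/2}e^{\rho^2/8+v/2}\ge ce^{v/2}\,Tr\qquad\big(s\ge s_0+B(v)\big), \tag{7}
$$

with $c$ independent of $v$.

Use (7) with $v=0$ when $s\ge s_0+B(0)$, and use (6) otherwise. This proves the lower bound for every rate.

Finally, suppose that a rate is within a factor $K$ of the infimum, so its regret is at most $CKTr$. Since $r\le\sqrt{\ell/L}$, inequality (6) bounds $s_0-s$ from above in terms of $K$ once $L$ is large. Inequality (7), with $v$ large in terms of $K$, bounds $s-s_0$ from above. This gives the stated location of the rate.

**Part (iii).** In the range of part (i), put $\gamma=\ell/\log\Lambda$. Both $1-\gamma$ and $\frac12-\frac{\alpha_0}{3\alpha_0-1}$ are comparable to $(\alpha_0-1)/\alpha_0$. The ratio of the infimum to $\sqrt{NT}$ is therefore bounded exactly when

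$$
(1-\gamma)\ell=\gamma\log(\Lambda/L)
$$

is bounded. As $\ell\to\infty$, this holds exactly when $\Lambda/L$ is bounded.

In the range of part (ii), the ratio is comparable to $\rho$. If $L\ge N$, then $\rho^2=\Lambda\to\infty$. If $L\le N$, then $\rho^2=\ell/(1+\log(\Lambda/\ell))$, which is bounded exactly when $\ell=O(\log\Lambda)$. ∎
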